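# A Short Convergence Proof for the Three-block Strictly Contractive Peaceman-Rachford Splitting Method with Proximal Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Liu, Lu and Yuan adapted the strictly contractive Peaceman-Rachford splitting method to three-block separable convex programs. Their scheme has a relaxation factor $\alpha\in(0,1)$ and a proximal parameter $\mu>\alpha$. We give a short, self-contained proof of their convergence theorem. An identity in three vectors, applied once to each half of an iteration, shows that the iteration is nonexpansive, with a remainder that is a sum of three squares. If a saddle point exists and the subproblems are solvable, the multiplier and the linear images of the last two blocks converge to those of a saddle point. These blocks themselves converge when their coefficient matrices have full column rank, a condition that the original proof also uses. The same identity gives the original nonergodic and ergodic $O(1/t)$ estimates with unchanged constants. A scalar example shows that convergence can fail for $0\le\mu\le\alpha$.

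**Keywords.** Convex Programming, Peaceman-Rachford Splitting Method, Proximal Regularization, Nonexpansive Mappings, Convergence Rate.

## 1 Introduction

Consider the two-block convex program

$$\min\{\theta_1(x)+\theta_2(y)\mid Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y\}.\tag{1.1}$$

The alternating direction method of multipliers (ADMM) [7, 8] minimizes the augmented Lagrangian of (1.1) in $x$, then in $y$, and then updates the multiplier. The Peaceman-Rachford splitting method [15, 17] updates the multiplier after each minimization, and it may fail to converge. He, Liu, Wang and Yuan [11] restored convergence by damping both updates with a factor $\alpha\in(0,1)$. The result is the strictly contractive Peaceman-Rachford splitting method (SC-PRSM).

Our subject is the three-block model

$$\min\{\theta_1(x)+\theta_2(y)+\theta_3(z)\mid Ax+By+Cz=b,\ x\in\mathcal X,\ y\in\mathcal Y,\ z\in\mathcal Z\}.\tag{1.2}$$

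The functions $\theta_i:\Re^{n_i}\to\Re$ are convex, the sets $\mathcal X,\mathcal Y,\mathcal Z$ are closed and convex, and $b\in\Re^m$. For $\beta>0$, its augmented Lagrangian is

$$\mathcal L_\beta(x,y,z,\lambda)=\theta_1(x)+\theta_2(y)+\theta_3(z)-\langle\lambda,Ax+By+Cz-b\rangle+\tfrac\beta2\|Ax+By+Cz-b\|^2.$$

The direct extensions of the ADMM and the SC-PRSM to (1.2) can diverge [4, 10]. He, Liu, Lu and Yuan [10] therefore introduced the SC-PRSM with proximal regularization (SC-PRSM-PR):

$$\begin{cases}
x^{k+1}\in\arg\min\{\mathcal L_\beta(x,y^k,z^k,\lambda^k)\mid x\in\mathcal X\},\\
\lambda^{k+\frac12}=\lambda^k-\alpha\beta(Ax^{k+1}+By^k+Cz^k-b),\\
y^{k+1}\in\arg\min\{\mathcal L_\beta(x^{k+1},y,z^k,\lambda^{k+\frac12})+\frac{\mu\beta}2\|B(y-y^k)\|^2\mid y\in\mathcal Y\},\\
z^{k+1}\in\arg\min\{\mathcal L_\beta(x^{k+1},y^k,z,\lambda^{k+\frac12})+\frac{\mu\beta}2\|C(z-z^k)\|^2\mid z\in\mathcal Z\},\\
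\lambda^{k+1}=\lambda^{k+\frac12}-\alpha\beta(Ax^{k+1}+By^{k+1}+Cz^{k+1}-b).
\end{cases}\tag{1.3}$$

Their main theorem [10, Theorem 3.7] asserts that, for $\alpha\in(0,1)$ and $\mu>\alpha$, the sequence $(y^k,z^k,\lambda^k)$ converges to the corresponding part of a saddle point. The underlying existence and rank assumptions are set out in Section 2.1. They also proved two $O(1/t)$ estimates.

Their proof writes (1.3) as a prediction followed by a correction, described by nonsymmetric block matrices $Q$ and $M$. It computes $H=QM^{-1}$ and $G=Q^T+Q-M^THM$ and checks their positivity by determinants. The nonergodic estimate takes two further lemmas and a monotonicity theorem. The most concise account of this technique that we know is by He and Yuan [14]. It makes the contraction argument generic, but the four matrices must still be computed for each scheme.

Several later works treat related schemes. Bai, Li, Xu and Zhang [2] apply the same technique with more blocks and two step sizes, under a proximal condition that reads $\mu>1$ for two parallel blocks. Gu, Jiang and Han [9] study two blocks with two step sizes and proximal terms, semidefinite in their first version and indefinite in the published one. The first version already avoids a predictor, but it uses block matrices and a separate monotonicity lemma. Adona and Gonçalves [1] obtain rates for semidefinite proximal terms through the hybrid proximal extragradient framework. Lu and Yang [16] give a very short ergodic analysis of methods that are proximal point iterations for a symmetric positive semidefinite matrix. It does not apply directly to the nonsymmetric representation above.

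Our purpose is to reprove the results of [10] using the symmetry between the two halves of (1.3). Apart from a proximal term, the second half repeats the first with the roles of $Ax-b$ and $By+Cz$ exchanged. One elementary identity (Lemma 3.1) thus describes both halves, and adding its two instances produces the Lyapunov function and its decrease as sums of squares. No predictor, block matrix or determinant enters the convergence proof. Since the identity applies to the difference of any two steps, the monotonicity needed for the nonergodic rate is a special case of the contraction inequality.

We have not found this half-step argument in the literature, but several ingredients are known:

- The norm and the estimates are those of [10].
- For $\alpha=1$, Lemma 3.1 is the classical calculation showing that a reflected resolvent is nonexpansive [15].
- Reading parallel updates as a joint update with a proximal term is standard; see, for example, [6].
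- The passage from nonexpansiveness to convergence is the Krasnosel'skiĭ-Mann argument [3, Chapter 5].
- The derivation of a rate from monotone, summable residuals follows [5, 12].

All of these steps are proved below.

Section 2 fixes the assumptions and notation. Section 3 proves convergence, and Section 4 proves the two rates. Section 5 gives the divergence example, and Section 6 concludes.

## 2 Preliminaries

### 2.1 The Variational Inequality and the Assumptions

Write $u=(x,y,z)$, $v=(y,z,\lambda)$ and $w=(x,y,z,\lambda)$. Put $\mathcal U=\mathcal X\times\mathcal Y\times\mathcal Z$, $\Omega=\mathcal U\times\Re^m$, and

$$\theta(u)=\theta_1(x)+\theta_2(y)+\theta_3(z),\qquad R(u)=Ax+By+Cz-b,$$

$$F(w)=(-A^T\lambda,\,-B^T\lambda,\,-C^T\lambda,\,R(u)).$$

The saddle points of (1.2) are the points $w^*\in\Omega$ such that $\theta(u)-\theta(u^*)+\langle w-w^*,F(w^*)\rangle\ge0$ for all $w\in\Omega$. Equivalently,

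$$R(u^*)=0,\qquad \theta(u^*)-\theta(u)\le\langle\lambda^*,R(u^*)-R(u)\rangle\quad\forall u\in\mathcal U.\tag{2.1}$$

Let $\Omega^*$ be the set of saddle points and $\mathcal V^*=\{v^*\mid w^*\in\Omega^*\}$. Throughout, $\alpha\in(0,1)$ and $\mu\ge0$. We use the following assumptions where stated.

**(A1)** $\Omega^*$ is nonempty.

**(A2)** The scheme is well defined: the subproblems of (1.3) have minimizers for every starting point $v\in\Re^{n_2}\times\Re^{n_3}\times\Re^m$.

The minimizers need not be unique. Assumption (A1) is made in [10], and solvability is implicit there (see Remark 3.5).

The proof in [10] also uses, without stating it, that $B$ and $C$ have full column rank, since otherwise its matrix $H$ is singular. Some such condition is needed for $y^k$ and $z^k$ to converge: if $\theta_2=0$ and $\mathcal Y=\Re^{n_2}$, any element of $\ker B$ can be added to any $y^k$. We use the rank condition only in the last assertion of Theorem 3.4.

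### 2.2 Some Notation

Multiplying $A,B,C,b$ by $\sqrt\beta$ and dividing $\lambda$ by $\sqrt\beta$ turns (1.3) into the same scheme with $\beta=1$. We therefore take $\beta=1$ and attach to $v$ the vector

$$\xi=(p,q,\lambda)=(By,Cz,\lambda)\in\Re^{3m}.$$

The theorems below hold for general $\beta$ with $\xi=(\sqrt\beta By,\sqrt\beta Cz,\lambda/\sqrt\beta)$.

A *step* $v\to v^+$ is one iteration of (1.3), with any choice of minimizers $u^+=(x^+,y^+,z^+)$. Put

$$a=Ax^+-b,\qquad s=p+q,\qquad s^+=p^++q^+,$$

and let $\lambda'$ be the intermediate multiplier. At the minimizers, the smooth parts of the three subproblems have gradients $-A^Tg_1$, $-B^Tg_2$ and $-C^Tg_3$, where

$$\begin{aligned}
g_1&=\lambda-a-s, & \lambda'&=\lambda-\alpha(a+s),\\
g_2&=\lambda'-a-p^+-q-\mu(p^+-p),\qquad & \lambda^+&=\lambda'-\alpha(a+s^+),\\
g_3&=\lambda'-a-p-q^+-\mu(q^+-q).
\end{aligned}\tag{2.2}$$

By convexity, the first-order conditions of the subproblems are necessary and sufficient. Together they say that $u^+\in\mathcal U$ and

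$$\theta(u^+)-\theta(\hat u)\le\langle g_1,A(x^+-\hat x)\rangle+\langle g_2,B(y^+-\hat y)\rangle+\langle g_3,C(z^+-\hat z)\rangle\quad\forall\hat u\in\mathcal U.\tag{2.3}$$

The system (2.2) is linear and homogeneous in $(\xi,\xi^+,a,\lambda',g_1,g_2,g_3)$. Hence *the difference of two solutions of (2.2) is again a solution*.

**Lemma 2.1** *If $v^*\in\mathcal V^*$, then $v^*\to v^*$ is a step. Conversely, if a step satisfies $\xi^+=\xi$, then $v^+\in\mathcal V^*$.*

**Proof:** When $\xi^+=\xi$, the system (2.2) is equivalent to $a+s=0$ and $g_1=g_2=g_3=\lambda'=\lambda$. In that case (2.2) and (2.3) together are exactly (2.1) for the point $(u^+,\lambda^+)$. □

## 3 Global Convergence

For $\lambda,s\in\Re^m$, let

$$E(\lambda,s)=\frac1{2\alpha}\|\lambda-\alpha s\|^2+(1-\alpha)\|s\|^2.$$

The first lemma describes half of an iteration.

**Lemma 3.1** *For any $\lambda,s,a\in\Re^m$ and $\lambda'=\lambda-\alpha(a+s)$,*

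$$2\langle\lambda-a-s,\,a\rangle=E(\lambda,s)-E(\lambda',a)-(1-\alpha)\|a+s\|^2.\tag{3.1}$$

**Proof:** We have $\lambda-a-s=\lambda'-(1-\alpha)(a+s)$ and $\lambda-\alpha s=\lambda'+\alpha a$. Now use

$$2\langle\lambda',a\rangle=\frac{\|\lambda'+\alpha a\|^2-\|\lambda'-\alpha a\|^2}{2\alpha},\qquad 2\langle a+s,a\rangle=\|a+s\|^2+\|a\|^2-\|s\|^2.\qquad\square$$

The parallel updates of $y$ and $z$ contribute the quadratic form

$$P(p,q)=\mu\|p\|^2+\mu\|q\|^2-2\langle p,q\rangle=\tfrac{\mu-1}2\|p+q\|^2+\tfrac{\mu+1}2\|p-q\|^2.$$

Define

$$\|\xi\|_H^2=E(\lambda,p+q)+P(p,q),\qquad \|\xi\|_D^2=\tfrac{1-\alpha}2\big(\|\lambda/\alpha\|^2+\|p+q\|^2\big)+P(p,q).$$

Written out, these are

$$\begin{aligned}
\|\xi\|_H^2&=\tfrac1{2\alpha}\|\lambda-\alpha(p+q)\|^2+\tfrac{1+\mu-2\alpha}2\|p+q\|^2+\tfrac{1+\mu}2\|p-q\|^2,\\
\|\xi\|_D^2&=\tfrac{1-\alpha}{2\alpha^2}\|\lambda\|^2+\tfrac{\mu-\alpha}2\|p+q\|^2+\tfrac{1+\mu}2\|p-q\|^2.
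\end{aligned}\tag{3.2}$$

Both forms are nonnegative for $\mu\ge\alpha$, and both define norms on $\Re^{3m}$ for $\mu>\alpha$. We write $\|v\|_H$ and $\|v\|_D$ for their values at the vector $\xi$ attached to $v$.

**Lemma 3.2** *Every solution of the linear system (2.2) satisfies*

$$2\big(\langle g_1,a\rangle+\langle g_2,p^+\rangle+\langle g_3,q^+\rangle\big)=\|\xi\|_H^2-\|\xi^+\|_H^2-\|\xi-\xi^+\|_D^2.\tag{3.3}$$

**Proof:** Put $h=\lambda'-a-s^+$. Lemma 3.1, applied to $(\lambda,s,a)$ and then to $(\lambda',a,s^+)$, gives

$$\begin{aligned}
2\langle g_1,a\rangle&=E(\lambda,s)-E(\lambda',a)-(1-\alpha)\|a+s\|^2,\\
2\langle h,s^+\rangle&=E(\lambda',a)-E(\lambda^+,s^+)-(1-\alpha)\|a+s^+\|^2.
\end{aligned}$$

With $d=p-p^+$ and $e=q-q^+$, we have $g_2-h=\mu d-e$ and $g_3-h=\mu e-d$. Expanding $P(p^++d,\,q^++e)$ therefore gives

$$2\langle g_2-h,p^+\rangle+2\langle g_3-h,q^+\rangle=P(p,q)-P(p^+,q^+)-P(d,e).$$

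Add the three equations, so that $h$ and $E(\lambda',a)$ cancel. The vectors $a+s$ and $a+s^+$ have sum $(\lambda-\lambda^+)/\alpha$ and difference $d+e$. By the parallelogram law,

$$(1-\alpha)\big(\|a+s\|^2+\|a+s^+\|^2\big)+P(d,e)=\|\xi-\xi^+\|_D^2,\tag{3.4}$$

and (3.3) follows. □

We now apply this identity to the difference of two steps.

**Theorem 3.3** *Let $\alpha\in(0,1)$ and $\mu\ge\alpha$. Any two steps $v\to v^+$ and $\bar v\to\bar v^+$ satisfy*

$$\|v^+-\bar v^+\|_H^2\le\|v-\bar v\|_H^2-\|(v-v^+)-(\bar v-\bar v^+)\|_D^2.\tag{3.5}$$

*In particular, every sequence generated by (1.3) satisfies*

$$\|v^{k+1}-v^*\|_H^2\le\|v^k-v^*\|_H^2-\|v^k-v^{k+1}\|_D^2\quad\forall v^*\in\mathcal V^*.\tag{3.6}$$

**Proof:** Take $\hat u=\bar u^+$ in (2.3) for the first step and $\hat u=u^+$ in (2.3) for the second. Adding the two inequalities gives

$$\langle g_1-\bar g_1,a-\bar a\rangle+\langle g_2-\bar g_2,p^+-\bar p^+\rangle+\langle g_3-\bar g_3,q^+-\bar q^+\rangle\ge0.$$

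Lemma 3.2, applied to the difference of the two solutions of (2.2), turns this into (3.5). For (3.6), take the step $v^*\to v^*$ of Lemma 2.1 as the second step. □

The main theorem follows.

**Theorem 3.4** *Assume (A1) and (A2), and let $\alpha\in(0,1)$ and $\mu>\alpha$. For every sequence generated by (1.3), there is $v^\infty\in\mathcal V^*$ such that*

$$(By^k,Cz^k,\lambda^k)\to(By^\infty,Cz^\infty,\lambda^\infty).$$

*If $B$ and $C$ have full column rank, then $v^k\to v^\infty$.*

**Proof:** By (3.6), the sequence $\{\xi^k\}$ is bounded and $\xi^k-\xi^{k+1}\to0$. The linear map $v\mapsto\xi$ has closed range, so there is a point $\bar v$ with $\|v^k-\bar v\|_H\to0$ along a subsequence.

Take a step $\bar v\to v^\infty$. By (3.5), $\|v^\infty-v^{k+1}\|_H\le\|\bar v-v^k\|_H$. Hence

$$\|v^\infty-\bar v\|_H\le2\|v^k-\bar v\|_H+\|v^{k+1}-v^k\|_H,$$

and the right-hand side tends to zero along the subsequence. Thus $\xi^\infty=\bar\xi$, and $v^\infty\in\mathcal V^*$ by Lemma 2.1.

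By (3.6), $\|v^k-v^\infty\|_H$ is nonincreasing. It tends to zero along the subsequence, so $\xi^k\to\xi^\infty$. If $B$ and $C$ have full column rank, the linear map $v\mapsto\xi$ is injective, and $v^k\to v^\infty$. □

**Remark 3.5** Assumption (A2) was used only to take one step from $\bar v$. The proof in [10] instead passes to a limit of the $x$-iterates along a subsequence. If such a limit exists and $B,C$ have full column rank, our proof works without (A2). Indeed, choose $\bar v$ along a subsequence on which $x^{k+1}$ converges. By continuity the limit solves the $x$-subproblem at $\bar v$, and the other two subproblems are solvable because they are strongly convex.

**Remark 3.6** Expanding the first line of (3.2) gives the matrix $H$ of [10, (3.9)]. With $r=a+s$, the left-hand side of (3.4) is $(1-\alpha)(\|r\|^2+\|r-d-e\|^2)+P(d,e)$. This expands to the quantity $\|v^k-\tilde v^k\|_G^2$ defined by [10, (3.15)]. Thus (3.6) is exactly [10, Theorem 3.6]. These identifications serve only for comparison.

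## 4 Worst-case Convergence Rate

### 4.1 The Nonergodic Rate

By Lemma 2.1, if $\mu>\alpha$ and $\|v^t-v^{t+1}\|_H=0$, then $v^{t+1}\in\mathcal V^*$. The next theorem bounds this residual and contains [10, Theorems 4.3 and 4.4].

**Theorem 4.1** *Assume (A1), and let $\alpha\in(0,1)$ and $\mu>\alpha$. Let $c$ be any constant with $\|\cdot\|_H^2\le c\|\cdot\|_D^2$. For every sequence generated by (1.3), $\|v^t-v^{t+1}\|_H$ is nonincreasing in $t$, and*

$$\|v^t-v^{t+1}\|_H^2\le\frac c{t+1}\|v^0-v^*\|_H^2\quad\forall v^*\in\mathcal V^*,\ t\ge0.\tag{4.1}$$

*One may take $c=\frac1{1-\alpha}+\frac1{\mu-\alpha}$.*

**Proof:** Monotonicity is (3.5) for the steps $v^t\to v^{t+1}$ and $v^{t+1}\to v^{t+2}$. Together with (3.6), it gives

$$(t+1)\|v^t-v^{t+1}\|_H^2\le c\sum_{k=0}^t\|v^k-v^{k+1}\|_D^2\le c\|v^0-v^*\|_H^2.$$

To check the stated value of $c$, put $N=(1-\alpha)\|\lambda/\alpha\|^2+(\mu-\alpha)\|s\|^2$. The Cauchy-Schwarz inequality gives $\|\lambda/\alpha-s\|^2\le cN$, and we have $1+\mu-2\alpha=c(1-\alpha)(\mu-\alpha)$. Since $c\ge1$, (3.2) yields

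$$2\|\xi\|_H^2\le\alpha cN+(1-\alpha)cN+(1+\mu)\|p-q\|^2\le2c\|\xi\|_D^2.\qquad\square$$

### 4.2 The Ergodic Rate

The ergodic estimate of [10] concerns the points

$$\tilde w^k=(\tilde u^k,\tilde\lambda^k)=\big(u^{k+1},\ \lambda^k-\beta(Ax^{k+1}+By^k+Cz^k-b)\big),\qquad \tilde w_t=\frac1{t+1}\sum_{k=0}^t\tilde w^k.$$

With $\beta=1$, the multiplier $\tilde\lambda^k$ is the vector $g_1$ of the step $v^k\to v^{k+1}$. We recover [10, Theorem 4.6] by subtracting a constant solution of (2.2).

**Theorem 4.2** *Let $\alpha\in(0,1)$ and $\mu\ge\alpha$. For every sequence generated by (1.3) and every $t\ge0$, we have $\tilde w_t\in\Omega$ and*

$$\theta(\tilde u_t)-\theta(u)+\langle\tilde w_t-w,F(w)\rangle\le\frac{\|v^0-v\|_H^2}{2(t+1)}\quad\forall w\in\Omega.\tag{4.2}$$

**Proof:** Fix $w=(x,y,z,\lambda)\in\Omega$. Whether or not $u$ is feasible, (2.2) has the solution

$$\xi=\xi^+=(By,Cz,\lambda),\qquad a=-By-Cz,\qquad g_1=g_2=g_3=\lambda'=\lambda.$$

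Subtract it from the solution given by the step $v^k\to v^{k+1}$, and let $g_1,g_2,g_3$ now refer to that step. For the difference, half of the left-hand side of (3.3) is

$$\langle g_1-\lambda,\,A(x^{k+1}-x)+R(u)\rangle+\langle g_2-\lambda,\,B(y^{k+1}-y)\rangle+\langle g_3-\lambda,\,C(z^{k+1}-z)\rangle.$$

By (2.3), this is at least $\theta(\tilde u^k)-\theta(u)+\langle\tilde\lambda^k,R(u)\rangle-\langle\lambda,R(\tilde u^k)\rangle$. The last two terms equal $\langle\tilde w^k-w,F(w)\rangle$. Lemma 3.2 therefore gives

$$\theta(\tilde u^k)-\theta(u)+\langle\tilde w^k-w,F(w)\rangle\le\tfrac12\big(\|v^k-v\|_H^2-\|v^{k+1}-v\|_H^2-\|v^k-v^{k+1}\|_D^2\big).$$

Average over $k=0,\dots,t$. Both forms in (3.2) are nonnegative, and $\theta$ and $\Omega$ are convex, so the assertions follow. □

## 5 A Divergence Example

The condition $\mu>\alpha$ in Theorem 3.4 cannot be relaxed. We show this by the usual eigenvalue test on a linear problem, as in [4, 10]. The analogous threshold for an ADMM-like scheme was determined in [13].

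Let $0\le\mu\le\alpha<1$. Take $\theta_1=\theta_2=\theta_3=0$, $\mathcal X=\{0\}$, $\mathcal Y=\mathcal Z=\Re$, $A=B=C=1$, $b=0$ and $\beta=1$. Assumptions (A1) and (A2) and the rank condition all hold.

Here $a=0$, and (2.3) says that $g_2=g_3=0$. If $y=z$, then $y^+=z^+$ and (2.2) reduces to

$$\tfrac{1+\mu}2(s^+-s)=\lambda-(1+\alpha)s,\qquad\lambda^+=\lambda-\alpha(s+s^+).\tag{5.1}$$

The polynomial

$$\chi(\zeta)=\tfrac{1+\mu}2(\zeta-1)^2+(1+\alpha)(\zeta-1)+\alpha(\zeta+1)$$

has a positive leading coefficient and satisfies $\chi(-1)=2(\mu-\alpha)\le0$. It therefore has a real root $\zeta\le-1$. Start from

$$y^0=z^0=\tfrac12,\qquad\lambda^0=1+\alpha+\tfrac{1+\mu}2(\zeta-1).$$

Then (5.1) gives $v^1=\zeta v^0$. By linearity $v^k=\zeta^kv^0$, which does not converge.

## 6 Conclusions

The two halves of the SC-PRSM-PR obey the same identity (3.1), and their sum, together with the proximal term, is (3.3). Each result above comes from applying (3.3) to a difference:

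- Comparing a step with a saddle point gives the contraction.
- Comparing it with a step from a cluster point identifies the limit.
- Comparing it with the next step gives the nonergodic rate.
- Comparing it with a constant solution of (2.2) gives the ergodic rate.

The sharp condition $\mu>\alpha$ appears as the positivity of a single coefficient in (3.2).

## References

[1] V. A. Adona and M. L. N. Gonçalves, *An inexact version of the symmetric proximal ADMM for solving separable convex optimization*, arXiv:2006.02815, 2020.

[2] J. Bai, J. Li, F. Xu and H. Zhang, *Generalized symmetric ADMM for separable convex optimization*, Comput. Optim. Appl., 70 (2018), pp. 129-170.

[3] H. H. Bauschke and P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[4] C. H. Chen, B. S. He, Y. Y. Ye and X. M. Yuan, *The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent*, Math. Program., 155 (2016), pp. 57-79.

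[5] D. Davis and W. Yin, *Convergence rate analysis of several splitting schemes*, in Splitting Methods in Communication, Imaging, Science, and Engineering, Springer, 2016, pp. 115-163.

[6] W. Deng, M.-J. Lai, Z. Peng and W. Yin, *Parallel multi-block ADMM with o(1/k) convergence*, J. Sci. Comput., 71 (2017), pp. 712-736.

[7] D. Gabay and B. Mercier, *A dual algorithm for the solution of nonlinear variational problems via finite element approximation*, Comput. Math. Appl., 2 (1976), pp. 17-40.

[8] R. Glowinski and A. Marrocco, *Sur l'approximation, par éléments finis d'ordre un, et la résolution, par pénalisation-dualité, d'une classe de problèmes de Dirichlet non linéaires*, RAIRO Anal. Numér., 9 (1975), pp. 41-76.

[9] Y. Gu, B. Jiang and D. Han, *An indefinite-proximal-based strictly contractive Peaceman-Rachford splitting method*, J. Comput. Math., 41 (2023), pp. 1017-1040. First version: *A semi-proximal-based strictly contractive Peaceman-Rachford splitting method*, arXiv:1506.02221, 2015.

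[10] B. S. He, H. Liu, J. Lu and X. M. Yuan, *Application of the strictly contractive Peaceman-Rachford splitting method to multi-block separable convex programming*, Optimization Online, manuscript of May 17, 2014.

[11] B. S. He, H. Liu, Z. R. Wang and X. M. Yuan, *A strictly contractive Peaceman-Rachford splitting method for convex programming*, SIAM J. Optim., 24 (2014), pp. 1011-1040.

[12] B. S. He and X. M. Yuan, *On non-ergodic convergence rate of Douglas-Rachford alternating direction method of multipliers*, Numer. Math., 130 (2015), pp. 567-577.

[13] B. S. He and X. M. Yuan, *On the optimal proximal parameter of an ADMM-like splitting method for separable convex programming*, Optimization Online, 2017.

[14] B. S. He and X. M. Yuan, *On construction of splitting contraction algorithms in a prediction-correction framework for separable convex optimization*, arXiv:2204.11522, 2022.

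[15] P. L. Lions and B. Mercier, *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal., 16 (1979), pp. 964-979.

[16] H. Lu and J. Yang, *On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM*, arXiv:2305.02165, 2023.

[17] D. W. Peaceman and H. H. Rachford, *The numerical solution of parabolic and elliptic differential equations*, J. Soc. Indust. Appl. Math., 3 (1955), pp. 28-41.
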